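\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[capitalise]{cleveref}
\setlist{noitemsep}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{\mathsf{E}}
\let\P\relax\DeclareMathOperator{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GF}{\Gamma_{\mathrm F}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Counterfactual Policy Optimization without Stochastic Dominance:\\ Lexical Ladders and Hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

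\begin{abstract}
A change of treatment policy that raises the average outcome can leave some people worse off, by an amount that depends on the unidentified joint law of the potential outcomes. Scauda, Freidling and Zhao showed that the best change under a worst-case harm budget follows a priority rule when harm is subadditive and the best treatment stochastically dominates the others. We remove the dominance assumption when harm is the expected loss or the probability of a loss beyond a given margin. For any number of treatments and any integrable outcome distributions, an explicit priority rule built from two-arm bounds is optimal. No other monotone measure of harm has this property: for each of them, hedging against the unknown dependence can beat every strict priority list. Under dominance, we show that the earlier theorem holds exactly for subadditive and threshold measures. We also give a necessary and sufficient condition for moving people only to their best treatment, and show that our rule secures at least a quarter of the optimal gain for every monotone measure of harm.
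\end{abstract}

\section{Introduction}

A randomized trial can show that one treatment is better than another on average, but it cannot show who would lose from a switch. A policy maker who wants to limit such losses must therefore guard against every joint distribution of the potential outcomes that agrees with the trial. \citet{sfz} formulated this task as the choice of a transition away from an existing policy, and found conditions under which the answer is simple. Subgroups are ranked by a score, and those at the top of the ranking ``leapfrog'' to their best treatment.

Their theorem requires the best treatment to stochastically dominate all others at every covariate value. This is automatic for binary outcomes and restrictive otherwise. For Gaussian outcomes it forces all arms to have the same variance \citep[Proposition~2]{sfz}. It also excludes the situation in which concern about harm is most natural, namely a choice between a safe treatment and a riskier one with a higher mean. This article solves the problem without dominance for the usual measures of harm, and determines all the monotone measures for which a priority rule is always optimal.

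\subsection{Preview of the mathematical results}

We work in the model of \citet{sfz}. An individual has covariates $X$ in a standard Borel space and real potential outcomes $Y(z)$, indexed by a finite set $\mathcal Z$ of arms. The current treatment $Z$ is drawn from a baseline policy $d(z\mid x)$, and the new treatment $Z'$ from a \emph{policy transition} $\kappa(z'\mid z,x)$. A pair $(z,x)$ is a \emph{subgroup}. It is \emph{randomized} if $\kappa(\cdot\mid z,x)$ is not a point mass. Our assumptions are as follows.
\begin{description}
\item[A1] $(Z,Z')$ is independent of $(Y(z):z\in\mathcal Z)$ given $X$.
\item[A2] The law of each $Y(z)$ given $X=x$ is known, with mean $\mu_z(x)$, and $\E|Y(z)|<\infty$.
\item[A3] The harm function $h:\R\to[0,\infty)$ is nonincreasing and vanishes on $[0,\infty)$.
\end{description}
Let $\GF(x)$ be the Fr\'echet class of all couplings of these conditional laws, and let $\GF=\prod_x\GF(x)$. Given a budget $B\ge0$, the problem is
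\begin{equation}\label{eq:problem}
\underset{\kappa}{\text{maximize}}\quad V(\kappa):=\E_\kappa\{Y(Z')\}
\quad\text{subject to}\quad
W(\kappa):=\sup_{\gamma\in\GF}\E_{\kappa,\gamma}\{h(Y(Z')-Y(Z))\}\le B.
\end{equation}
We call $V(\kappa)-\E\{Y(Z)\}$ the \emph{gain} of $\kappa$. The harm of a single move and its worst case are
\[
c_\gamma(z,z',x)=\E_\gamma\{h(Y(z')-Y(z))\mid X=x\},\qquad
H(z,z',x)=\sup_{\gamma\in\GF(x)}c_\gamma(z,z',x).
\]
Note that $H(z,z,x)=0$. The last assumption is automatic if $h$ is bounded, or if $h$ is \emph{subadditive}, meaning $h(y+y')\le h(y)+h(y')$ for all $y,y'$.
\begin{description}
\item[A4] $H$ is finite and $\E\{H(z,z',X)\}<\infty$ for all $z,z'$.
\end{description}

Let $z^*(x)$ maximize $\mu_z(x)$, with ties going to the smallest label. A transition is \emph{leapfrogging} if $\kappa(\cdot\mid z,x)$ is always supported on $\{z,z^*(x)\}$. We say that \emph{dominance} holds at $x$ if the conditional law of $Y(z^*(x))$ stochastically dominates that of every $Y(z)$. Theorem~3 of \citet{sfz} assumes that $h$ is subadditive and that dominance holds at every $x$. It states that \eqref{eq:problem} is then solved by moving subgroups to $z^*(x)$ in decreasing order of
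\begin{equation}\label{eq:oldscore}
\{\mu_{z^*(x)}(x)-\mu_z(x)\}/H(z,z^*(x),x).
\end{equation}

Our rule gives each subgroup a \emph{ladder} of destinations with increasing mean and increasing $H$. Each step up a ladder is scored by its additional gain per unit of additional harm. The \emph{ladder transition} $\kappa^*$ takes the steps in decreasing order of score until the budget is spent (\cref{def:ladder}). The scores do not depend on $d$ or $B$. Under dominance each ladder has at most one step, and $\kappa^*$ is the leapfrogging rule with score \eqref{eq:oldscore}.

Two kinds of harm function turn out to be special. One is the negative part $y_-=\max\{-y,0\}$, which measures expected loss. The other is a \emph{threshold function}, by which we mean an $h$ with exactly one positive value. Up to scale, this is $\one_{\{y<-\delta\}}$ with $\delta\ge0$ or $\one_{\{y\le-\delta\}}$ with $\delta>0$. The case $\delta=0$ gives the probability of harm. A positive $\delta$ counts only losses of practical importance, and such an $h$ is not subadditive.

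The following classification is a consequence of \cref{thm:main,thm:converse}. An \emph{instance} is a choice of arms, covariate law, marginals, baseline and budget.

\begin{theorem}\label{thm:classification}
For a harm function $h$ satisfying A3, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The ladder transition solves \eqref{eq:problem} in every instance.
\item Every instance without covariates has a solution that randomizes at most one subgroup.
\item $h$ is a multiple of $y_-$ or a threshold function.
\end{enumerate}
If (i) and (ii) are restricted to instances with dominance, each is equivalent to
\begin{enumerate}
\item[(iii$'$)] $h$ is subadditive or a threshold function.
\end{enumerate}
\end{theorem}

Any rule that works down a strictly ordered list of moves randomizes at most one subgroup. When (ii) fails, therefore, no other strict ordering can repair the rule.

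To illustrate, take $h(y)=y_-$ and the marginals in Example~1 of \citet{sfz}, for which dominance fails. Here $Y(1)=1$, while $Y(0)$ and $Y(2)$ take values in $\{0,2\}$ with means $0.6$ and $1.2$. One finds $H(0,1)=0.3$, $H(0,2)=0.6$ and $H(1,2)=0.4$. \Cref{tab:example} gives the optimal order of steps for every baseline. If $d(0)=d(1)=1/2$ and $B=0.15$, the optimal gain is $0.2$, whereas leapfrogging gains at most $0.15$.

\begin{table}[ht]
\centering
\caption{The ladder transition when a safe arm (1) competes with a riskier, better arm (2).}
\label{tab:example}
\begin{tabular}{clccc}
\toprule
Rank & Step & Added gain & Added harm & Score\\
\midrule
1 & Send subgroup 0 to arm 1 & $0.4$ & $0.3$ & $4/3$\\
2 & Send subgroup 0 to arm 2 instead & $0.2$ & $0.3$ & $2/3$\\
3 & Send subgroup 1 to arm 2 & $0.2$ & $0.4$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work and our contributions}

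Most work on policy learning with counterfactual harm concerns two arms and a binary outcome. \citet{kallus} bounds the fraction harmed, \citet{benmichael} study asymmetric counterfactual utilities, and \citet{li}, \citet{wu} and \citet{jin} learn policies under a limit on the harm rate. With two arms only one pair of outcomes has to be coupled. To our knowledge, Theorem~3 of \citet{sfz} is the most general earlier solution of \eqref{eq:problem} with more arms.

The ladder itself is classical. It solves the linear multiple-choice knapsack problem \citep{sinha,zemel}, and \citet{sverdrup} use it to allocate several treatments with known, additive costs. The two-arm bounds $H$ are also classical. They are due to \citet{cambanis} and \citet{tchen} for the negative part, and to \citet{makarov}, \citet{ruschendorf} and \citet{frank} for thresholds; \citet{zhang} study their attainability. The difficulty is that worst-case harm is not an additive cost, because couplings that are extremal for different pairs need not be compatible. \citet{angel} study this obstruction for disagreement probabilities. That a decision maker facing ambiguity may profit from randomization is known in general \citep{delage}.

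Our contribution is to decide when this incompatibility can be exploited in \eqref{eq:problem}. For the negative part, we combine a rerouting step from the proof of \citet[Lemma~2]{sfz} with a two-block coupling. Rerouting is not valid for thresholds with a positive margin, so for thresholds we construct one least favorable joint law for all arms from the dual solution of the knapsack problem. For every remaining harm function we construct an instance with three or four arms in which hedging is strictly better.

\subsection{Paper outline}

\Cref{sec:ladder} defines the ladder transition and reduces its optimality to an inequality about couplings. \Cref{sec:couplings} constructs the couplings. \Cref{sec:main} contains the main theorem, its converse, a criterion for leapfrogging and an approximation guarantee. \Cref{sec:scores} gives formulas for the scores and treats restricted dependence, and \cref{sec:discussion} lists open questions. The longer proofs are in the Appendix.

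\section{Pairwise harm and lexical ladders}\label{sec:ladder}

\subsection{A review of the multiple-choice knapsack problem}

Charging every move its own worst case gives the \emph{pairwise harm}
\[
\Wb(\kappa)=\E_\kappa\{H(Z,Z',X)\}\ \ge\ W(\kappa).
\]
Fix a subgroup $(z,x)$, drop $x$ from the notation, and put $z_0=z$. As long as $\mu_{z_{k-1}}$ is not maximal, let $z_k$ attain
\[
\Lambda_k=\max_{z':\,\mu_{z'}>\mu_{z_{k-1}}}\ \frac{\mu_{z'}-\mu_{z_{k-1}}}{H(z,z')-H(z,z_{k-1})}.
\]
A zero denominator gives $\infty$, and ties go to the larger mean and then to the smaller label. The resulting ladder $z_0,\dots,z_K$ traces the upper concave envelope of the points $(H(z,z'),\mu_{z'})$, and the scores $\Lambda_1>\dots>\Lambda_K>0$ are its slopes. Hence, for $0<\lambda<\infty$,
\begin{equation}\label{eq:envelope}
z_k\text{ maximizes }\mu_{z'}-\lambda H(z,z')\text{ over }z'\quad\text{if }\Lambda_{k+1}\le\lambda\le\Lambda_k,
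\end{equation}
with the conventions $\Lambda_0=\infty$ and $\Lambda_{K+1}=0$.

For $\lambda\in[0,\infty]$ and $\alpha\in[0,1]$, let $k$ be the number of scores $\Lambda_1,\dots,\Lambda_K$ that exceed $\lambda$. The transition $\kappa_{\lambda,\alpha}$ sends the subgroup to $z_k$, except that it uses $z_{k+1}$ with probability $\alpha$ if $k<K$ and $\Lambda_{k+1}=\lambda$. Its pairwise harm is $\nu((\lambda,\infty))+\alpha\,\nu(\{\lambda\})$, where $\nu$ is the finite measure, concentrated on $(0,\infty)$, given by
\[
\nu(A)=\E\Big[\sum_{k=1}^{K}\{H(Z,z_k,X)-H(Z,z_{k-1},X)\}\one_{\{\Lambda_k\in A\}}\Big].
\]
Here the ladder is that of the subgroup $(Z,X)$.

\begin{definition}\label{def:ladder}
The \emph{ladder transition} is $\kappa^*=\kappa_{\lambda^*,\alpha^*}$. If $B\ge\nu((0,\infty))$, take $\lambda^*=0$. If $B=0<\nu((0,\infty))$, take $(\lambda^*,\alpha^*)=(\infty,1)$. Otherwise choose $\lambda^*\in(0,\infty)$ and $\alpha^*$ such that $\Wb(\kappa^*)=B$.
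\end{definition}

Since $W\le\Wb$, the ladder transition is always feasible for \eqref{eq:problem}. The next lemma is the standard knapsack duality; compare \citet[Theorem~1]{sverdrup}.

\begin{lemma}\label{lem:knapsack}
Let $Q(\lambda)=\E[\max_{z'}\{\mu_{z'}(X)-\lambda H(Z,z',X)\}]$. Then
\[
V(\kappa^*)=\max\{V(\kappa):\Wb(\kappa)\le B\}=\inf_{0<\lambda<\infty}\{Q(\lambda)+\lambda B\}.
\]
\end{lemma}
\begin{proof}
Every transition satisfies $V(\kappa)\le Q(\lambda)+\lambda\Wb(\kappa)$, so the three quantities are in nondecreasing order. If $0<\lambda^*<\infty$, then \eqref{eq:envelope} gives $V(\kappa^*)=Q(\lambda^*)+\lambda^*B$. In the other two cases $Q(\lambda)+\lambda B\to V(\kappa^*)$ as $\lambda\to\lambda^*$, by dominated convergence.
\end{proof}

\subsection{From pairwise harm to worst-case harm}

As in \citet[equation~(7)]{sfz}, the supremum in $W$ can be taken separately at each covariate value:\footnote{The pointwise suprema are upper semianalytic, and the exchange follows by measurable selection \citep[Propositions~7.47 and~7.50]{bertsekas}. Throughout, measurability in $x$ means universal measurability.}
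\begin{equation}\label{eq:pointwise}
W(\kappa)=\E\Big[\sup_{\gamma\in\GF(X)}\sum_{z,z'}d(z\mid X)\kappa(z'\mid z,X)\,c_\gamma(z,z',X)\Big].
\end{equation}
It cannot in general be moved inside the sum. For example, with three Bernoulli$(1/2)$ outcomes and $h(y)=y_-$, each of the moves $0\to1$, $1\to2$, $0\to2$ has $H=1/2$. Their total harm is half the expected number of disagreeing pairs, which is at most $1$.

Optimality needs only a weaker inequality. Fix $x$ and $\lambda\in(0,\infty)$, and define
\begin{equation}\label{eq:rs}
r_z=(\mu_{z^*}-\mu_z)/\lambda,\qquad s_z=\min_{z'}\{r_{z'}+H(z,z')\}.
\end{equation}
Thus $r_z$ is the regret of arm $z$ in units of harm, and $s_z$ is the least sum of regret and harm available to subgroup $z$. By definition,
\begin{equation}\label{eq:rsfacts}
0\le s_z\le\min\{r_z,H(z,z^*)\},\qquad s_z-r_{z'}\le H(z,z').
\end{equation}
A \emph{flow} is a nonnegative matrix $w=(w_{zz'})$ indexed by $\mathcal Z^2$.

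\begin{lemma}\label{lem:certificate}
Let $\rho\ge1$. Suppose that for every $x$, every $\lambda\in(0,\infty)$ and every flow $w$,
\begin{equation}\label{eq:certificate}
\rho\sup_{\gamma}\sum_{z,z'}w_{zz'}c_\gamma(z,z')\ \ge\ \sum_{z,z'}w_{zz'}(s_z-r_{z'}).
\end{equation}
Then the gain of $\kappa^*$ is at least $1/\rho$ times the gain of any feasible transition. In particular, $\kappa^*$ solves \eqref{eq:problem} if $\rho=1$.
\end{lemma}
\begin{proof}
We have $\lambda(s_z-r_{z'})=\mu_{z'}-\max_{z''}\{\mu_{z''}-\lambda H(z,z'')\}$. Taking $w_{zz'}=d(z\mid x)\kappa(z'\mid z,x)$ in \eqref{eq:certificate} and using \eqref{eq:pointwise} gives $V(\kappa)\le Q(\lambda)+\lambda\rho W(\kappa)$ for every $\kappa$. Given a feasible $\kappa$, let $\tilde\kappa$ follow $\kappa$ with probability $1/\rho$ and otherwise keep the current treatment. This divides both gain and worst-case harm by $\rho$. Hence $V(\tilde\kappa)\le Q(\lambda)+\lambda B$ for all $\lambda$, and $V(\tilde\kappa)\le V(\kappa^*)$ by \cref{lem:knapsack}.
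\end{proof}

\section{Multi-valued treatment and least favorable couplings}\label{sec:couplings}

In this section $x$ and $\lambda$ are fixed, and $r,s$ are given by \eqref{eq:rs}. Write $F_z$ for the distribution function of $Y(z)$ and $q_z(u)=\inf\{t:F_z(t)\ge u\}$ for its quantile function. The graph of a flow has one undirected edge for each ordered pair $z\ne z'$ with $w_{zz'}>0$. If this graph is a forest, nearly optimal couplings of the pairs can be glued along its edges, so
\begin{equation}\label{eq:forest}
\sup_\gamma\sum_{z,z'}w_{zz'}c_\gamma(z,z')=\sum_{z,z'}w_{zz'}H(z,z').
\end{equation}
In particular $W=\Wb$ for leapfrogging transitions, and for all transitions from a deterministic baseline. The problem is to control the cycles that appear when several arms are in use at the same covariate value.

Call a flow \emph{bipartite} if there is a set $S$ of arms such that $w_{zz'}>0$ and $z\ne z'$ imply $z\in S$ and $z'\notin S$. The first lemma applies the compensated shift in Step~2 of the proof of \citet[Lemma~2]{sfz} to all arms at once.

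\begin{lemma}[Rerouting]\label{lem:reroute}
Suppose that $h$ is subadditive and that
\[
\rho\sup_\gamma\sum_{z,z'} w_{zz'}c_\gamma(z,z')\ge\sum_{z,z'} w_{zz'}H(z,z')
\]
for every bipartite flow. Then \eqref{eq:certificate} holds for every flow.
\end{lemma}
\begin{proof}
Given $w$, consider the flows $w'$ with the same row and column sums such that $\sum w'_{zz'}c_\gamma(z,z')\le\sum w_{zz'}c_\gamma(z,z')$ for all $\gamma$. They form a nonempty compact set. Choose $w'$ in it with maximal trace.

Suppose $w'_{ij}>0$ and $w'_{jk}>0$ with $i\ne j$ and $j\ne k$. Subtract a small amount from these two entries and add it to $w'_{ik}$ and $w'_{jj}$. The row and column sums are unchanged, and $c_\gamma(i,k)\le c_\gamma(i,j)+c_\gamma(j,k)$ by subadditivity. The new flow is thus in the set and has larger trace, a contradiction. So no arm both sends and receives, and $w'$ is bipartite.

The right side of \eqref{eq:certificate} is the same for $w$ and $w'$, and is at most $\sum w'_{zz'}H(z,z')$ by \eqref{eq:rsfacts}. The left side is no smaller for $w$ than for $w'$.
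\end{proof}

For thresholds we use the elementary half of Makarov's bound. If $h$ takes values in $\{0,1\}$ and $u,v\in(0,1)$, then
\begin{equation}\label{eq:makarov}
u+v<H(z,z')\quad\Longrightarrow\quad h\big(q_{z'}(v)-q_z(1-u)\big)=1.
\end{equation}
Indeed, if this value were $0$, harm would require $Y(z')<q_{z'}(v)$ or $Y(z)>q_z(1-u)$. These events have probabilities at most $v$ and $u$, so $H(z,z')\le u+v$.

\begin{lemma}[Threshold coupling]\label{lem:threshold}
Let $h$ be a threshold function with values in $\{0,1\}$. For arbitrary marginals and every $\varepsilon>0$, there is a single coupling $\gamma$ such that
\begin{equation}\label{eq:lf}
c_\gamma(z,z')\ge s_z-r_{z'}-\varepsilon\qquad\text{for all }z,z'.
\end{equation}
\end{lemma}
\begin{proof}
Put $a_z=\max\{s_z-\varepsilon,0\}$ and $b_z=\min\{r_z,1\}$. Since $H\le1$, \eqref{eq:rsfacts} gives $0\le a_z\le b_z\le1$. Let $U$ be uniform on $(0,1)$ and set $Y(z)=q_z(U_z)$, where
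\[
U_z=\begin{cases}
1-a_z+U,& U<a_z,\\
1-U,& a_z\le U\le b_z,\\
U-b_z,& U>b_z.
\end{cases}
\]
Up to endpoints, the three pieces map isometrically onto $(1-a_z,1)$, $(1-b_z,1-a_z)$ and $(0,1-b_z)$. So $U_z$ is uniform and $Y(z)$ has the correct law.

On the event $\{b_{z'}<U<a_z\}$ we have $Y(z)=q_z(1-u)$ and $Y(z')=q_{z'}(v)$, with $u=a_z-U$ and $v=U-b_{z'}$. If the event is nonempty, then $a_z=s_z-\varepsilon$ and $b_{z'}=r_{z'}$, so
\[
u+v=s_z-r_{z'}-\varepsilon<H(z,z').
\]
By \eqref{eq:makarov}, the move $z\to z'$ is harmful throughout the event. Its probability is $\max\{a_z-b_{z'},0\}\ge s_z-r_{z'}-\varepsilon$.
\end{proof}

For one pair, matching an upper tail to a lower tail in increasing order is the classical way to approach Makarov's bound. With many arms, each arm must show its upper tail when people leave it and its lower tail when people enter it. The inequality $s_z\le r_z$ puts these two roles on disjoint events, which is why one uniform variable serves all pairs.

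The last lemma treats ordered marginals. Its proof, in \cref{app:couplings}, mixes a worst-case coupling with a harmless one in proportions determined by $s$.

\begin{lemma}[Ordered coupling]\label{lem:ordered}
Suppose that $h$ is subadditive and dominance holds, or that the marginals are totally ordered by stochastic dominance. Then for every $\varepsilon>0$ some coupling satisfies \eqref{eq:lf}.
\end{lemma}

\section{A general lexical theorem and its converse}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that at each $x$ at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $h$ is a multiple of $y_-$;
\item $h$ is a threshold function;
\item $h$ is subadditive and dominance holds;
\item the marginals are totally ordered by stochastic dominance;
\item $h$ is subadditive and $|\mathcal Z|\le3$.
\end{enumerate}
Then the ladder transition solves \eqref{eq:problem} for every baseline $d$ and every budget $B$.
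\end{theorem}
\begin{proof}
We verify \eqref{eq:certificate} with $\rho=1$ and apply \cref{lem:certificate}. Rescaling $h$ and $B$ together does not change the problem. In cases (b), (c) and (d), sum \eqref{eq:lf} against $w$ and let $\varepsilon\to0$.

In cases (a) and (e), \cref{lem:reroute} allows us to consider only bipartite flows. On three arms their graphs are forests, so (e) follows from \eqref{eq:forest}. For (a), take $h(y)=y_-$. For $z\ne z'$,
\begin{equation}\label{eq:hoeffding}
c_\gamma(z,z')=\int_\R\P_\gamma\{Y(z')\le t<Y(z)\}\,dt
=\int_\R\big[F_{z'}(t)-\P_\gamma\{Y(z)\le t,Y(z')\le t\}\big]\,dt.
\end{equation}
The joint probability is at least $\max\{F_z(t)+F_{z'}(t)-1,0\}$, with equality for all $t$ under the countermonotone coupling. Given a bipartite flow with sending set $S$, put $Y(z)=q_z(1-U)$ for $z\in S$ and $Y(z)=q_z(U)$ for $z\notin S$, with $U$ uniform. This attains $H(z,z')$ on every edge simultaneously.
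\end{proof}

Case (c) is the theorem of \citet{sfz}. Cases (a) and (b) assume no relation between the marginals, and cases (b) and (d) do not require subadditivity. We next show that the conditions on $h$ in (a)--(c) cannot be relaxed.

\begin{theorem}[Hedging]\label{thm:converse}
In each case below there is an instance without covariates in which some feasible transition has strictly larger value than the ladder transition, and than every feasible transition that randomizes at most one subgroup.
\begin{enumerate}[label=(\roman*)]
\item $h$ is neither subadditive nor a threshold function. The instance has three arms and two-point marginals, and dominance holds. No leapfrogging transition is optimal in it.
\item $h$ is subadditive, but is neither a multiple of $y_-$ nor a threshold function. The instance has four arms, each with at most three outcome values.
\end{enumerate}
\end{theorem}

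The numbers of arms are minimal, by \citet[Theorem~2]{sfz} and \cref{thm:main}(e). The proof is in \cref{app:main}. The following special case shows the mechanism.

\begin{example}\label{ex:hedge}
Let $h(y)=y_-^2$, and let $Y(0)$, $Y(1)$, $Y(2)$ be uniform on $\{-5,2\}$, $\{0,1\}$, $\{0,2\}$. Arm~2 dominates the others. Take $d=(1/6,5/6,0)$ and $B=1/3$. The best leapfrogging transition sends subgroup~0 to arm~2 and gains $35/84$. Now move population fractions $2/21$, $1/14$ and $2/7$ along $0\to1$, $0\to2$ and $1\to2$. No coupling is worst for all three moves, and inequality \eqref{eq:triangle} in the Appendix shows that the harm is still at most $1/3$. The gain is $43/84$. Sending some people to a dominated arm has made room in the budget for others to leave it.
\end{example}

\begin{proof}[Proof of \cref{thm:classification}]
In both versions, \cref{thm:main} shows that the condition on $h$ implies (i), and \cref{thm:converse} shows that (ii) implies the condition on $h$. Assume (i). Without covariates, maximizing $V$ subject to $\Wb\le B$ is a linear program over a product of simplices cut by one half-space. It has an optimal vertex, and a vertex randomizes at most one subgroup. This vertex is feasible for \eqref{eq:problem} and has value $V(\kappa^*)$, which gives (ii).
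\end{proof}

\Cref{thm:main} separates the lexical property from the leapfrogging property. The latter has an exact criterion.

\begin{theorem}\label{thm:leapfrog}
In the setting of \cref{thm:main}, suppose the best arm is unique at every $x$. Then \eqref{eq:problem} has a leapfrogging solution for every $d$ and $B$ if and only if, at almost every $x$,
\begin{equation}\label{eq:criterion}
(\mu_{z'}-\mu_z)\,H(z,z^*)\le(\mu_{z^*}-\mu_z)\,H(z,z')\qquad\text{whenever }\mu_z<\mu_{z'}.
\end{equation}
In that case the ladder transition is the leapfrogging rule with score \eqref{eq:oldscore}.
\end{theorem}

Dominance implies \eqref{eq:criterion}. Indeed, any coupling of $Y(z)$ and $Y(z^*)$ then extends to one with $Y(z')\le Y(z^*)$, so $H(z,z^*)\le H(z,z')$. The ``if'' part and the last assertion do not use uniqueness of the best arm.

\begin{remark}
Monotonicity of $h$ is itself necessary for leapfrogging. Suppose $h(-t)<h(-t')$ with $0<t'<t$, and let $Y(0)$, $Y(1)$, $Y(2)$ be uniform on $\{-L,t\}$, $\{0,t\}$, $\{t-t',t\}$ with $L>0$. Take $d(0)=1$ and $B=h(-t)/2$. Moving everyone to arm~1 is feasible and gains $L/2$. Leapfrogging gains at most $(L+t-t')h(-t)/\{2h(-t')\}$, which is smaller for large $L$. So, even without assuming monotonicity, the conclusion of \citet[Theorem~3]{sfz} holds in all instances with dominance exactly when $h$ is subadditive or a threshold function.
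\end{remark}

When hedging does help, its advantage is bounded independently of the number of arms.

\begin{theorem}\label{thm:approx}
Under A1--A4 alone, the gain of the ladder transition is at least $1/4$ of the optimal gain in \eqref{eq:problem}. It is at least $1/2$ of the optimal gain if $h$ is subadditive or convex.
\end{theorem}

\section{Priority scores}\label{sec:scores}

The ladders require only the means and the two-arm bounds $H$. We again suppress $x$, and take $z\ne z'$.

\subsection{Probability of harm}

For $h(y)=\one_{\{y<-\delta\}}$, Makarov's bound reads
\[
H(z,z')=\inf_{t\in\R}\big[\P\{Y(z')<t\}+\P\{Y(z)>t+\delta\}\big];
\]
see \citet{frank} and \citet{zhang}. By \cref{thm:main}(b), these one-dimensional minimizations determine the optimal transition for ordinal, continuous or mixed outcomes.

\subsection{Expected loss}

For $h(y)=y_-$, equation \eqref{eq:hoeffding} gives
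\begin{equation}\label{eq:stoploss}
H(z,z')=\int_\R\min\{F_{z'}(t),1-F_z(t)\}\,dt
=\min_{t\in\R}\big[\E\{t-Y(z')\}_++\E\{Y(z)-t\}_+\big].
\end{equation}
The second equality follows by splitting the integral at a point where the nondecreasing function $F_{z'}+F_z-1$ changes sign.

\begin{proposition}\label{prop:ssd}
Let $h(y)=y_-$.
\begin{enumerate}[label=(\roman*)]
\item Criterion \eqref{eq:criterion} holds under second-order dominance, that is, if $\E\{t-Y(z^*)\}_+\le\E\{t-Y(z')\}_+$ for all $t$ and $z'$.
\item If each $Y(z)$ has law $\mathrm N(\mu_z,\sigma_z^2)$ with $\sigma_z>0$, then \eqref{eq:criterion} is equivalent to
\[
\frac{\mu_{z'}-\mu_z}{\sigma_{z'}+\sigma_z}\le\frac{\mu_{z^*}-\mu_z}{\sigma_{z^*}+\sigma_z}\qquad\text{whenever }\mu_z<\mu_{z'}.
\]
\end{enumerate}
\end{proposition}

For the expected loss, dominance can also be dropped when the dependence is restricted. Let $C$ be a symmetric bivariate copula. Define $\Gamma_C(x)$ as the set of $\gamma\in\GF(x)$ such that
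\[
\P_\gamma\{Y(z)\le t,Y(z')\le t'\}\ge C(F_z(t),F_{z'}(t'))\qquad\text{for all }z\ne z'\text{ and }t,t'\in\R.
\]
The choice $C(u,v)=uv$ expresses positive quadrant dependence, and a Gaussian $C$ gives a sensitivity analysis indexed by a correlation. These classes constrain every pair of arms, whereas those of \citet[Section~5]{sfz} bound the dependence of the pairs containing $z^*$.

\begin{proposition}\label{prop:copula}
Let $h(y)=y_-$ and replace $\GF$ in \eqref{eq:problem} by $\prod_x\Gamma_C(x)$. For arbitrary marginals, the problem is solved by the ladder transition built from $H_C(z,z)=0$ and
\[
H_C(z,z')=\int_\R\big[F_{z'}(t)-C(F_z(t),F_{z'}(t))\big]\,dt,\qquad z\ne z'.
\]
\end{proposition}

\section{Discussion}\label{sec:discussion}

The two parts of lexical leapfrogging have different sources. For the expected loss and for threshold probabilities, the existence of an optimal priority order is a property of the harm function alone. Whether that order skips the intermediate treatments depends on the marginals, through \eqref{eq:criterion}. When the criterion fails, a small budget may be best spent on a safer treatment with a lower mean.

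For other measures, such as squared or capped losses, an optimal policy may have to treat identical people differently in several subgroups at once. A policy maker may prefer a transparent list, and \cref{thm:approx} bounds the cost of that preference. We do not claim that its constants are sharp.

Three limitations remain. We have no analogue of \cref{prop:copula} for thresholds, since the coupling in \cref{lem:threshold} need not respect a restriction on dependence. The marginals are treated as known, so the effect of estimating them is not addressed. Finally, we allow a single harm constraint. Separate limits at two margins $\delta$ would combine, in the Lagrangian, into a harm function outside class (iii) of \cref{thm:classification}.

\appendix
\section{Proofs}

\subsection{Proof of results in Section~\ref{sec:couplings}}\label{app:couplings}

\begin{proof}[Proof of \cref{lem:ordered}]
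Dominance holds under either hypothesis. Write $Y^*=Y(z^*)$ and $H_z=H(z,z^*)$. Put $p_z=s_z/H_z$, with $p_z=0$ if $H_z=0$. By \eqref{eq:rsfacts}, $p_z\in[0,1]$ and $p_zH_z=s_z$.

For each $z\ne z^*$, construct by gluing along $Y^*$ two variables $Y_z^+$ and $Y_z^-$, both with law $F_z$, such that
\[
\E\{h(Y^*-Y_z^+)\}\ge H_z-\varepsilon,\qquad Y_z^-\le Y^*.
\]
Let $U$ be an independent uniform variable, common to all arms. Set $Y(z)=Y_z^+$ if $U<p_z$ and $Y(z)=Y_z^-$ otherwise. For the resulting coupling $\gamma$ and every $z$, including $z^*$,
\[
s_z-\varepsilon\le c_\gamma(z,z^*)\le s_z.
\]
Since $r_{z^*}=0$, this proves \eqref{eq:lf} for $z'=z^*$. If $h$ is subadditive, then for all $z,z'$,
\[
c_\gamma(z,z')\ge c_\gamma(z,z^*)-c_\gamma(z',z^*)\ge s_z-\varepsilon-s_{z'}\ge s_z-r_{z'}-\varepsilon.
\]

Now suppose the marginals are totally ordered. We need only consider $z'\ne z^*$ with $r_{z'}<s_z$. Then $r_{z'}<r_z$, so $\mu_{z'}>\mu_z$ and $Y(z')$ stochastically dominates $Y(z)$. Any coupling of $Y(z)$ and $Y^*$ extends to one with $Y(z')\ge Y(z)$, and hence $H_z\le H_{z'}$. On the event $\{p_{z'}\le U<p_z\}$ we have $h(Y(z')-Y(z))\ge h(Y^*-Y_z^+)$. Therefore
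\[
c_\gamma(z,z')\ge(p_z-p_{z'})_+H_z-\varepsilon\ge p_zH_z-p_{z'}H_{z'}-\varepsilon\ge s_z-r_{z'}-\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of results in Section~\ref{sec:main}}\label{app:main}

Put $g(t)=h(-t)$. This function is nondecreasing and vanishes on $(-\infty,0]$, and the move $z\to z'$ causes harm $g(Y(z)-Y(z'))$.

\begin{proof}[Proof of \cref{thm:converse}(i)]
\textbf{Step 1: choice of parameters.} There are $a,b>0$ with
\begin{equation}\label{eq:ab}
G:=g(a+b)>g(a)+g(b),\qquad g(b)>0.
\end{equation}
Failure of subadditivity gives the first inequality for some $a,b$, and both are positive by monotonicity. If $g(a)$ or $g(b)$ is positive, relabel if necessary. Otherwise $g(a)=0$. Since $g$ is neither zero nor a threshold, there are $t<t'$ with $0<g(t)<g(t')$. Then $g(t+(k+1)a)>g(t+ka)$ for some integer $k\ge0$, and we replace $b$ by $t+ka$.

\noindent\textbf{Step 2: the instance.} Choose $L>aG/g(b)$, so that $L>a$. Let $Y(0)$, $Y(1)$, $Y(2)$ be uniform on $\{-L,a+b\}$, $\{0,b\}$, $\{0,a+b\}$. Arm~2 dominates the others, $\mu_2-\mu_0=L/2$ and $\mu_2-\mu_1=a/2$. Define the events
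\[
A_0=\{Y(0)=a+b\},\qquad A_1=\{Y(1)=b\},\qquad A_2=\{Y(2)=0\},
\]
each of probability $1/2$. Under any coupling,
\begin{align*}
c_\gamma(0,1)&=G/2-\{G-g(a)\}\P(A_0\cap A_1),\\
c_\gamma(0,2)&=G/2-G\,\P(A_2\setminus A_0),\\
c_\gamma(1,2)&=g(b)\P(A_1\cap A_2).
\end{align*}
Thus $H(0,1)=H(0,2)=G/2$ and $H(1,2)=g(b)/2$. Choose $d(0),d(1)>0$ with sum one such that $d(1)g(b)>d(0)G$, and put $B=d(0)G/2$. Subgroups 0 and 1 have one-step ladders with scores $L/G>a/g(b)$. So $\kappa^*$ moves exactly subgroup~0 to arm~2, and gains $d(0)L/2$.

\noindent\textbf{Step 3: a better transition.} Move the population fractions
\[
w_{01}=\frac{\tau}{G-g(a)},\qquad w_{02}=d(0)-w_{01},\qquad w_{12}=\frac{\tau}{g(b)},
\]
where $\tau>0$ is small enough that $Gw_{02}\ge\tau$ and $w_{12}\le d(1)$. Under any coupling the harm is at most
\begin{equation}\label{eq:triangle}
B+\tau\{\P(A_1\cap A_2)-\P(A_0\cap A_1)-\P(A_2\setminus A_0)\}\le B,
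\end{equation}
because $A_1\cap A_2\subseteq(A_0\cap A_1)\cup(A_2\setminus A_0)$. The gain is $d(0)L/2+(w_{12}-w_{01})a/2$, and $w_{12}>w_{01}$ by \eqref{eq:ab}.

\noindent\textbf{Step 4: the competitors.} By \eqref{eq:forest} and \cref{lem:knapsack}, a feasible transition whose graph is a forest has value at most $V(\kappa^*)$. This covers leapfrogging transitions. Now take a feasible transition in which subgroup 0 or 1 is not randomized. Cancelling any move $1\to0$ preserves this property, and neither lowers the value nor raises the harm. If subgroup~0 is not randomized, the remaining graph is a forest. If subgroup~1 is not randomized, it must stay, because sending it to arm~2 has worst-case harm $d(1)g(b)/2>B$. The graph is again a forest.
\end{proof}

\begin{proof}[Proof of \cref{thm:converse}(ii)]
Since $g$ is subadditive and not identically zero, it is positive on $(0,\infty)$.

\noindent\textbf{Step 1: choice of parameters.} We find $a,t,t'>0$, $b\ge0$ and $\eta,\theta\in(0,1]$ such that, with $D(u)=g(u+a)-g(u)$,
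\begin{gather}
\eta+\theta>1,\qquad D(t)<g(a),\qquad D(t')>0,\qquad g(b+t)>g(b),\label{eq:strict}\\
g(a+t)+\eta\{g(a)-D(t)\}-g(b+t)=\theta\{g(a+t')-g(b+t')\}.\label{eq:balance}
\end{gather}
Suppose first that for some $a>0$ the function $D$ is not constant on $(0,\infty)$. Choose $t,t'>0$ with $D(t)<D(t')$. Monotonicity and subadditivity give $0\le D(t)<D(t')\le g(a)$. All requirements are then met by
\[
b=0,\qquad\theta=1,\qquad\eta=\frac{D(t')-D(t)}{g(a)-D(t)}.
\]
Otherwise, for every $a>0$, the increment $g(u+a)-g(u)$ does not depend on $u>0$. It is then an additive nonnegative function of $a$, hence linear. So $g(u)=J+\beta u$ on $(0,\infty)$ with $J,\beta\ge0$. Both constants are positive, since $h$ is neither a multiple of $y_-$ nor a threshold. Take $a=t=t'=1$, $b=1+2J/\beta$, $\eta=1$ and $\theta=1/2$. Then \eqref{eq:strict} holds, and both sides of \eqref{eq:balance} equal $-J$.

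\noindent\textbf{Step 2: the marginals.} Define the four laws by the following table, in which $L_0,L_1>\max\{t,t'\}$ and $L_2,L_3>\max\{a,b\}$.
\begin{center}
\begin{tabular}{lll}
\toprule
& Values & Probabilities\\
\midrule
$Y(0)$ & $a,\ 0,\ -L_0$ & $1/3,\ 1/3,\ 1/3$\\
$Y(1)$ & $b,\ -L_1$ & $1/3,\ 2/3$\\
$Y(2)$ & $-t,\ 0,\ L_2$ & $1/3,\ \eta/3,\ (2-\eta)/3$\\
$Y(3)$ & $-t',\ L_3$ & $\theta/3,\ 1-\theta/3$\\
\bottomrule
\end{tabular}
\end{center}
The last value in each row never contributes harm to a move from $\{0,1\}$ to $\{2,3\}$. By \eqref{eq:strict}, three of the four bounds are immediate, together with conditions that any coupling attaining them must satisfy up to null sets:
\begin{align*}
3H(1,2)&=g(b+t), & \{Y(1)=b\}&\subseteq\{Y(2)=-t\},\\
3H(0,3)&=\theta g(a+t'), & \{Y(3)=-t'\}&\subseteq\{Y(0)=a\},\\
3H(1,3)&=\theta g(b+t'), & \{Y(3)=-t'\}&\subseteq\{Y(1)=b\}.
\end{align*}
For the fourth, checking the nine pairs of values shows that
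\[
g(Y(0)-Y(2))\le D(t)\one_{\{Y(0)=a\}}+g(t)\one_{\{Y(2)=-t\}}+\{g(a)-D(t)\}\one_{\{Y(2)=0\}},
\]
with strict inequality when $Y(2)=0$ and $Y(0)\ne a$. Equality holds almost surely if $(Y(0),Y(2))$ has masses $\eta/3$, $(1-\eta)/3$, $\eta/3$ at $(a,0)$, $(a,-t)$, $(0,-t)$, and $Y(2)=L_2$ otherwise. Hence
\[
3H(0,2)=g(a+t)+\eta\{g(a)-D(t)\},
\]
and attaining this bound requires $\{Y(2)=0\}\subseteq\{Y(0)=a\}$.

No coupling attains all four bounds. If one did, then $\{Y(3)=-t'\}\subseteq\{Y(1)=b\}\subseteq\{Y(2)=-t\}$, so the events $\{Y(3)=-t'\}$ and $\{Y(2)=0\}$ would be disjoint. Both would lie in $\{Y(0)=a\}$. This is impossible, as their total probability is $(\eta+\theta)/3>1/3$.

\noindent\textbf{Step 3: the means and the budget.} Equation \eqref{eq:balance} says that $H(0,2)-H(1,2)=H(0,3)-H(1,3)$. The constants $L_z$ do not affect these four bounds. Choose $L_2,L_3$ so that $\mu_2-H(z,2)=\mu_3-H(z,3)$ for $z=0$, and hence also for $z=1$. Then choose $L_0,L_1$ so that
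\[
\mu_0=\mu_1\le\mu_2-\max\{H(0,2),H(1,2)\}.
\]
For each $z\in\{0,1\}$, both $z'=2$ and $z'=3$ now maximize $\mu_{z'}-H(z,z')$.

Take $d(0)=d(1)=1/2$, let $\kappa$ send each of these subgroups to arms 2 and 3 with equal probabilities, and set $B=W(\kappa)$. The couplings form a compact polytope, so Step~2 gives $B<\Wb(\kappa)$. By \cref{lem:knapsack},
\[
V(\kappa)=Q(1)+\Wb(\kappa)>Q(1)+B\ge V(\kappa^*).
\]

\noindent\textbf{Step 4: the competitors.} Take a feasible transition in which subgroup 0 or 1 is not randomized. Cancelling all moves between arms 0 and 1 preserves the value and does not raise the harm. What remains uses at most three of the four edges between $\{0,1\}$ and $\{2,3\}$, so its graph is a forest. By \eqref{eq:forest} and \cref{lem:knapsack}, its value is at most $V(\kappa^*)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:leapfrog}]
Criterion \eqref{eq:criterion} says that $z^*$ attains the maximum defining $\Lambda_1$ for each $z$ with $\mu_z<\mu_{z^*}$. By the tie-breaking rule, this holds exactly when every such ladder is $(z,z^*)$. In that case $\kappa^*$ is leapfrogging with score \eqref{eq:oldscore}, and it is optimal by \cref{thm:main}.

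Conversely, suppose \eqref{eq:criterion} fails with positive probability. Then there are an arm $z$ and a rational $\lambda>0$ such that, with positive probability, the ladder of $(z,X)$ has $K\ge2$ and $\Lambda_2<\lambda<\Lambda_1$. On this event $\mu_{z'}-\lambda H(z,z')$ is strictly larger at $z_1$ than at $z_0=z$ and at $z_K=z^*$. Take $d(z\mid x)=1$ for all $x$ and $B=\Wb(\kappa_{\lambda,0})$. A feasible leapfrogging $\kappa$ has $\Wb(\kappa)=W(\kappa)\le B$, so
\[
V(\kappa)<Q(\lambda)+\lambda\Wb(\kappa)\le Q(\lambda)+\lambda B=V(\kappa_{\lambda,0}).
\]
Since $\kappa_{\lambda,0}$ is feasible, $\kappa$ is not optimal.
\end{proof}

\begin{proof}[Proof of \cref{thm:approx}]
Fix $x$. For $z\ne z'$, let $A(z,z')=\int_0^1h(q_{z'}(u)-q_z(1-u))\,du$ be the harm under the countermonotone coupling. We claim that $A\ge H/2$. If $h$ takes values in $\{0,1\}$, then by \eqref{eq:makarov} the integrand equals $1$ for $u<H(z,z')/2$. In general $h=\int_0^\infty\one_{\{h>v\}}\,dv$, and each $\one_{\{h>v\}}$ satisfies A3. Applying the previous case to each layer and integrating gives $A\ge c_\gamma/2$ for every $\gamma$, which proves the claim.

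If $h$ is convex, it is a nonnegative mixture of the functions $(y+\delta)_-$ with $\delta\ge0$. By \eqref{eq:hoeffding}, applied to $Y(z)$ and $Y(z')+\delta$, the countermonotone coupling is worst for each of them. So $A=H$ in this case.

For $S\subseteq\mathcal Z$, let $\gamma_S$ be the coupling with $Y(z)=q_z(1-U)$ on $S$ and $Y(z)=q_z(U)$ off $S$. It has $c_{\gamma_S}(z,z')=A(z,z')$ whenever $S$ separates $z$ from $z'$. If $h$ is subadditive, \cref{lem:reroute} therefore gives \eqref{eq:certificate} with $\rho=2$.

For general $h$, let $\gamma$ be the average of $\gamma_S$ over all subsets $S$, as in the random-cut bound for the maximum cut. Each pair is separated by half of the subsets, so $c_\gamma(z,z')\ge A(z,z')/2$ for $z\ne z'$. Together with \eqref{eq:rsfacts}, this gives \eqref{eq:certificate} with $\rho=4$, and with $\rho=2$ if $h$ is convex. Now apply \cref{lem:certificate}.
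\end{proof}

\subsection{Proof of results in Section~\ref{sec:scores}}

\begin{proof}[Proof of \cref{prop:ssd}]
Let $\mu_z<\mu_{z'}$. Under second-order dominance, \eqref{eq:stoploss} gives $H(z,z^*)\le H(z,z')$, which implies \eqref{eq:criterion}.

For Gaussian marginals, put $\sigma=\sigma_z+\sigma_{z'}$ and $m=(\mu_{z'}-\mu_z)/\sigma$. Under the countermonotone coupling $Y(z')-Y(z)$ has law $\mathrm N(\sigma m,\sigma^2)$. So $H(z,z')=\sigma\ell(m)$, where $\ell(m)=\E(N-m)_+$ for a standard normal $N$. The ratio of gain to harm is $m/\ell(m)$. It is strictly increasing in $m>0$, because $\ell$ is positive and decreasing.
\end{proof}

\begin{proof}[Proof of \cref{prop:copula}]
By \eqref{eq:hoeffding}, $c_\gamma\le H_C$ for every $\gamma\in\Gamma_C(x)$. Let $(U,U')$ have distribution function $C$. For $S\subseteq\mathcal Z$, put $Y(z)=q_z(U)$ on $S$ and $Y(z)=q_z(U')$ off $S$. Pairs separated by $S$ have copula $C$, and all other pairs have copula $\min\{u,v\}\ge C(u,v)$. This coupling therefore belongs to $\Gamma_C(x)$, and it attains $H_C$ on all separated pairs at once.

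It follows that $H_C$ is the pairwise worst case over $\Gamma_C(x)$, and that the hypothesis of \cref{lem:reroute} holds for this class with $\rho=1$. The proofs of \cref{lem:knapsack,lem:certificate,lem:reroute} use only the product form of the class of couplings, so they apply unchanged.
\end{proof}

\end{document}
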